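# A SHARP COMPARISON OF THE ENERGY NORM AND THE SPECTRAL RADIUS FOR THE METHOD OF SUBSPACE CORRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The identity of Lee, Wu, Xu and Zikatanov gives the energy norm $|E|_a$ of one sweep of successive subspace corrections for a symmetric positive semidefinite problem. We determine how far this norm can be from the asymptotic convergence factor $\rho$. For $J\ge3$ subspaces, exact subspace solvers and a problem of finite rank $r\ge4$, the supremum of $(1-\rho^2)/(1-|E|_a^2)$ is $J^2r^{1-2/J}$, up to absolute constants. For symmetric inexact solvers bounded by $\omega\in(0,2)$, the exponent becomes $\frac2\pi\arctan(\frac{\omega}{2-\omega}\cot\frac\pi J)$ and the constants depend on $\omega$. For exact solvers, every $\rho\in[0,1)$ and $1\le\ell\le r$, we also show that the worst-case number of sweeps needed to reduce the error by $e^{-\ell}$ is of order $r^{1-2/J}\ell^{2/J}/(1-\rho)$.

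## 1. Introduction

Successive subspace corrections are often applied to symmetric positive semidefinite problems. The singularity may come from the model, as with pure Neumann conditions. It may also come from the method, since an overlapping decomposition amounts to a block iteration for a singular Gram matrix. Extending work of Xu and Zikatanov [15], Lee, Wu, Xu and Zikatanov [10] proved that the error transfer operator $E$ satisfies
$$|E|_a^2=1-1/K,$$
where $K$ is given by a variational formula in the subspace solvers.

As a statement about one sweep, this identity cannot be improved. Over many sweeps, however, the rate is governed by the spectral radius $\rho$ of $E$ modulo the null space. We write
$$\rho^2=1-1/K_\infty .$$
Then $K_\infty\le K$, and $K/K_\infty$ measures how much the estimate $|E^k|_a\le(1-1/K)^{k/2}$ can be improved for large $k$. Our aim is to find the largest possible size of this ratio. The ratio is also the cost of symmetrization discussed by Holst and Vandewalle [8]: a forward and a backward sweep together have convergence factor $1-1/K$, while two forward sweeps have $1-1/K_\infty$.

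For two subspaces and exact solvers, the formula of Kayalar and Weinert [9] gives $|E|_a^2=\rho$, so $K\le2K_\infty$ in every dimension. For more subspaces, sharp comparisons with randomized methods are due to Sun and Ye [13] and to Gaitonde and Mossel [5], who also relate the norm to mixing times. Recent norm estimates and spectral results for the Kaczmarz method are in [16] and [6].

For a general contraction of order $r$, the norms of powers and resolvents were compared with the spectrum by Pták and Young [12] and by Davies and Simon [3]. In that generality a factor of order $r$ is lost. We know of no earlier bound for $K/K_\infty$ that is sublinear in $r$ when $J\ge3$.

This paper has two main results. First, Theorem 4.1 determines the supremum of $K/K_\infty$ for symmetric solvers, uniformly in $J\ge3$ and in the rank $r\ge4$. For exact solvers its order is
$$J^2r^{1-2/J}.$$
Thus it grows like $r^{1/3}$ for three subspaces and like $r^{1/2}$ for four. For inexact solvers the exponent depends on the constant in assumption (A2a) of [10].

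Second, Theorem 5.1 determines the worst-case number of sweeps for exact solvers, for each prescribed $\rho$ and each accuracy between $e^{-1}$ and $e^{-r}$. Its examples include methods that terminate after finitely many sweeps although $K$ is at least of order $r^{1-2/J}$. For block Gauss–Seidel methods this behavior requires a singular matrix.

Several of our tools are borrowed. Annihilating Blaschke products and triangular Toeplitz examples are classical in extremal problems for contractions [12, 3]. That the numerical range of a product of projections lies in a Stolz domain goes back to Delyon and Delyon [4]; see also [1]. The optimal region was found in [14], and the link between cyclic products of inner products and the regular polygon appears in [11]. Appendix A is a discrete version of an argument of Helffer and Sjöstrand [7].

We use the following notation. The Euclidean inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$. Real matrices also act on complex vectors. The range of $A$ is $\mathcal R(A)$, and its numerical range is $W(A)=\{(Ax,x):\|x\|=1\}$. We put $\zeta=e^{2\pi i/J}$ and $\mathcal S_\theta=\{z:|\arg z|\le\theta\}\cup\{0\}$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend at most on $\omega$. For exact solvers they are absolute.

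Section 2 describes the setting. Section 3 proves the upper bound for $K/K_\infty$, and Section 4 shows that it is sharp. The number of sweeps is treated in Section 5, and Section 6 contains concluding remarks. An auxiliary lemma and an example are given in the appendices.

## 2. Semidefinite problems and the method of subspace corrections

Let $a(\cdot,\cdot)$ be a symmetric positive semidefinite form on a finite-dimensional real space $V$. Let $\mathcal N$ be its null space and $r=\dim V/\mathcal N$ its rank. For subspaces $V_1,\dots,V_J$, let $P_j$ be the exact solver on $V_j$, and let $T_j=R_jP_j$, with $R_j:V_j\to V_j$, be the solver that is used. One sweep multiplies the error by
$$E=(I-T_J)\cdots(I-T_1).$$

We take the following assumptions from [10]. The assumption (A1) of that paper is automatic in finite dimensions.

**(A0)** $V=\sum_jV_j$.

**(A2a)** There is $\omega\in(0,2)$ with $a(T_jv,T_jv)\le\omega\,a(T_jv,v)$ for all $j$ and all $v\in V_j$.

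**(A2b)** There are $\beta_j>0$ with $a(T_jv,T_jv)\ge\beta_j\,a(v,v)$ for all $v\in V_j$.

We add symmetry of the solvers, which cannot be omitted (Appendix B).

**(S)** $a(T_jv,w)=a(v,T_jw)$ for all $v,w\in V$.

### 2.1. Reduction to the quotient space

Each $T_j$ vanishes on $\mathcal N$. It therefore acts on $V/\mathcal N$, which we identify with Euclidean $\mathbb R^r$ by means of $a$. The assumptions then give
$$T_j=T_j^T,\qquad 0\le T_j\le\omega I,\qquad \sum_jT_j>0.\tag{2.1}$$
Conversely, matrices satisfying (2.1) satisfy the assumptions with $V_j=\mathcal R(T_j)$.

We call a family (2.1) an *$\omega$-method of rank $r$*. It is *exact* if $\omega=1$ and the $T_j=P_j$ are orthogonal projections. From now on $|E|_a=\|E\|$, and $\rho$ is the spectral radius of the $r\times r$ matrix $E$.

We always assume $J\ge3$ and put
$$\gamma=\frac{2-\omega}{\omega},\qquad t=\frac1\gamma\cot\frac\pi J,\qquad\theta=\arctan t,\qquad\alpha=\frac{2\theta}\pi .\tag{2.2}$$
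Note that $t\asymp J$, and that $\alpha=1-2/J$ when $\omega=1$.

### 2.2. Preliminary results

The *sweep from $u$* is defined by $u_0=u$, $v_j=T_ju_{j-1}$ and $u_j=u_{j-1}-v_j$. We have $\|u_{j-1}\|^2-\|u_j\|^2=2(v_j,u_{j-1})-\|v_j\|^2$ and $\|v_j\|^2\le\omega(v_j,u_{j-1})$. Hence
$$d(u):=\|u\|^2-\|Eu\|^2\ge(2-\omega)\sum_j(T_ju_{j-1},u_{j-1})\ge\gamma\sum_j\|v_j\|^2 .\tag{2.3}$$
If $d(u)=0$, then $T_ju=0$ for all $j$, so $u=0$. Thus $\|E\|<1$, and we may define
$$Y=(I+E)(I-E)^{-1}.$$
For $x=(I-E)u=\sum_jv_j$ we have $(Y+I)x=2u$ and $\operatorname{Re}(Yx,x)=d(u)$. Therefore
$$K=\max_{x\ne0}\frac{\|(Y+I)x\|^2}{4\operatorname{Re}(Yx,x)},\qquad K_\infty=\max_{\mu\in\operatorname{spec}Y}\frac{|\mu+1|^2}{4\operatorname{Re}\mu}.\tag{2.4}$$

For a $J$-tuple $v$ of scalars, vectors or matrices, let $(\Sigma v)_j=\sum_{l<j}v_l-\sum_{l>j}v_l$. Since $Yx=u_0+u_J$,
$$Yx=u_{j-1}+u_j+(\Sigma v)_j,\qquad j=1,\dots,J.\tag{2.5}$$
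Let $\mathbf 1=(1,\dots,1)$ and $\phi_k=(\zeta^{kj})_{j=1}^J$. Summing geometric series gives
$$\Sigma\phi_k=-i\cot(\pi k/J)\,\phi_k-\frac{2\zeta^k}{\zeta^k-1}\mathbf 1,\qquad 1\le k<J.\tag{2.6}$$

We shall use the theorem of Crouzeix and Palencia [2]: if $A$ is a square matrix and $f$ is holomorphic near $W(A)$, then
$$\|f(A)\|\le(1+\sqrt2)\max_{W(A)}|f|.\tag{2.7}$$

Finally, $S$ denotes the lower shift matrix of order $m$, and $x\in\mathbb C^m$ is identified with the polynomial $x(z)=\sum_{l<m}x_lz^l$. If $f$ is holomorphic in the unit disc and continuous on its closure, then $f(S)$ is lower triangular with diagonal $f(0)$, and
$$(f(S)x,x')=\frac1{2\pi}\int_0^{2\pi}f(e^{i\xi})\,x(e^{i\xi})\,\overline{x'(e^{i\xi})}\,d\xi .\tag{2.8}$$

## 3. Upper bounds through the numerical range

We first bound $K$ by $\|Y\|$. We then locate $W(Y)$ and use it to bound $\|Y\|$ by $K_\infty$. All three lemmas hold for every $\omega$-method.

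**Lemma 3.1.** *We have $K\le\Big(\dfrac{1+\omega(J-1)}{2-\omega}\Big)^2\|Y\|$.*

*Proof.* Let $x\in\mathbb R^r$. Denote the sweep from $u=(I-E)^{-1}x$ by $u_j,v_j$, and the sweep from $x$ by $x_j,w_j$. Then $x=\sum_jv_j$ and $x=x_{j-1}+\sum_{l<j}w_l$. By the Cauchy–Schwarz inequality and (2.3),
$$\|x\|^2=\sum_j(x_{j-1},T_ju_{j-1})+\sum_{l<j}(w_l,v_j)\le\Big(\frac1{2-\omega}+\frac{J-1}\gamma\Big)\sqrt{d(x)d(u)}.$$
Now use $d(u)=(Yx,x)\le\|Y\|\|x\|^2$ and $K=\max_x\|x\|^2/d(x)$. ∎

**Lemma 3.2.** *Let $c=4\sqrt{\gamma J/3}\,\tan(\pi/J)$, so that $c\le4\sqrt{3\gamma}$. Every $z\in W(Y)$ satisfies $\operatorname{Re}z>0$ and $|\arg(\sqrt z+c)|<\theta/2$.*

*Proof.* Let $z=(Yx,x)$ with $\|x\|=1$, and take the sweep from $u=(I-E)^{-1}x$. Then $\operatorname{Re}z=d(u)>0$. Each $(u_{j-1}+u_j,v_j)$ is real because $T_j$ is symmetric, so (2.5) gives $|\operatorname{Im}z|=|(\Sigma v,v)|$.

Split $v=v'+v''$ orthogonally, with $v''_j=x/J$ and $\sum_jv'_j=0$. By (2.6), $|(\Sigma v',v')|\le\cot(\pi/J)\|v'\|^2$. Also $(\Sigma v'',v'')=0$, and
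$$\|\Sigma v''\|^2=J^{-2}\sum_j(2j-J-1)^2\le J/3.$$
Since $\|v'\|^2\le\operatorname{Re}z/\gamma$ by (2.3), we obtain
$$|\operatorname{Im}z|\le t\operatorname{Re}z+2\sqrt{J/(3\gamma)}\sqrt{\operatorname{Re}z}=t\operatorname{Re}z+\tfrac12ct\sqrt{\operatorname{Re}z}.\tag{3.1}$$

Write $z=|z|e^{i\psi}$. By symmetry we may assume $\psi\ge0$. The assertion is equivalent to
$$\sqrt{|z|}\,\sin\frac{\psi-\theta}2<c\sin\frac\theta2,$$
which is clear if $\psi\le\theta$. If $\psi>\theta$, multiply (3.1) by $\cos\theta/\sqrt{|z|}$ to get
$$\sqrt{|z|}\,\sin\frac{\psi-\theta}2<\sqrt{|z|}\,\sin(\psi-\theta)\le\frac c2\sin\theta\le c\sin\frac\theta2.\qquad∎$$

**Lemma 3.3.** *We have $\|Y\|\lesssim r^\alpha K_\infty$.*

*Proof.* Put $\varphi(z)=(\sqrt z+c)^{2/\alpha}$. By Lemma 3.2, on $W(Y)$ we have $\operatorname{Re}\varphi>0$ and $|\varphi(z)|\ge|z|^{1/\alpha}$. Each eigenvalue $\mu$ of $Y$ satisfies $|\mu|\le\frac{1+\rho}{1-\rho}\le4K_\infty$. Hence $|\varphi(\mu)|\le R^{1/\alpha}$, where $R=4(1+c)^2K_\infty$.

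Taking the eigenvalues with multiplicity, define
$$\Theta=\prod_\mu\Theta_\mu,\qquad\Theta_\mu(z)=\frac{\varphi(z)-\varphi(\mu)}{\varphi(z)+\overline{\varphi(\mu)}}.$$
These functions are holomorphic near $W(Y)$ and bounded by one on it. The Cayley–Hamilton theorem gives $\Theta(Y)=0$.

On $W(Y)$ we have $|1-\Theta_\mu(z)|\le4|\varphi(\mu)|/|\varphi(z)|$. This follows from the formula for $\Theta_\mu$ if $|\varphi(z)|\ge2|\varphi(\mu)|$, and from $|\Theta_\mu|\le1$ otherwise. Consequently
$$|1-\Theta(z)|\le\min\{2,\;4r(R/|z|)^{1/\alpha}\}\le4r^\alpha R/|z|,$$
where we used $\min\{2,s\}\le2^{1-\alpha}s^\alpha$. Applying (2.7) to $z(1-\Theta(z))$ gives $\|Y\|\le4(1+\sqrt2)r^\alpha R$. ∎

## 4. A sharp comparison of $K$ and $K_\infty$

For the lower bound we show that every matrix with numerical range in $\mathcal S_\theta\setminus\{0\}$ describes, in a limit, the slow part of some $\omega$-method.

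**Lemma 4.1.** *Let $Z$ be a real matrix of order $n$ with $W(Z)\subset\mathcal S_\theta\setminus\{0\}$. There are $\omega$-methods of rank $2n$, depending on $\varepsilon>0$ and of the form $T_j=\omega P_j$, such that*
$$\lim_{\varepsilon\to0}4\varepsilon^2K_\infty=\max_{\mu\in\operatorname{spec}Z}\frac{|\mu|^2}{\operatorname{Re}\mu},\qquad\liminf_{\varepsilon\to0}4\varepsilon^2K\ge\max_{0\ne x\in\mathbb R^n}\frac{\|Zx\|^2}{(Zx,x)}.$$

*Proof.* The matrix $Z^{-1}$ also has numerical range in $\mathcal S_\theta\setminus\{0\}$. Write $Z^{-1}=H+H'$, with $H$ symmetric and $H'$ skew. Then $H>0$ and $H-iH'/t\ge0$. Choose a complex matrix $M$ of order $n$ with
$$M^*M=\frac{2\gamma(1+t^2)}J\,(H-iH'/t).$$
With $\nu=\gamma(1-it)$ and real parts taken entrywise, put
$$L_j=\operatorname{Re}(\zeta^jM),\qquad G_j=\operatorname{Re}(\zeta^jM/\nu).$$
Since $J\ge3$, we have $\sum_j\zeta^j=\sum_j\zeta^{2j}=0$. Hence $\sum_jL_j=\sum_jG_j=0$ and
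$$\sum_jL_j^TG_j=\frac J2\operatorname{Re}(M^*M/\nu)=Z^{-1},\qquad\sum_jL_j^TL_j=\gamma(1+t^2)H>0.\tag{4.1}$$
By (2.6) there is a real matrix $C$, independent of $j$, such that
$$\gamma G_j+(\Sigma G)_j=L_j+C.\tag{4.2}$$

Define
$$B_j=\begin{pmatrix}\varepsilon L_j^T\\ I\end{pmatrix},\qquad V_j=\mathcal R(B_j)\subset\mathbb R^{2n},\qquad T_j=\omega P_j.$$
If $(x,y)$ is orthogonal to every $V_j$, then $\varepsilon L_jx+y=0$ for all $j$. Summing gives $y=0$, and then (4.1) gives $x=0$. So (2.1) holds, and $B=(B_1,\dots,B_J)$ has full row rank.

In any sweep write $v_j=B_js_j$. Since $B_j^Tv_j=\omega B_j^Tu_{j-1}$, identity (2.5) yields
$$B_j^TYx=\gamma B_j^TB_js_j+\sum_l\operatorname{sign}(j-l)B_j^TB_ls_l=:(D_\varepsilon s)_j.$$
The matrix $D_\varepsilon$ has positive definite symmetric part, and it tends to $D_0=\gamma I+\Sigma$ as $\varepsilon\to0$. As $x=Bs$, we have $Y^{-1}=BD_\varepsilon^{-1}B^T$.

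Write $B=(\varepsilon I\oplus I)\tilde B$, where $\tilde B$ does not depend on $\varepsilon$, and put $\Gamma_\varepsilon=\tilde BD_\varepsilon^{-1}\tilde B^T$. Then $\Gamma_0$ has positive definite symmetric part, and
$$\varepsilon^2Y=(I\oplus\varepsilon I)\,\Gamma_\varepsilon^{-1}(I\oplus\varepsilon I)\longrightarrow(\Gamma_0^{-1})_{11}\oplus0.$$
For $x\in\mathbb R^n$ and $s_j=G_jx$, relations (4.1) and (4.2) give $D_0s=\tilde B^T(x,Cx)$ and $\tilde Bs=(Z^{-1}x,0)$. Thus $\Gamma_0(x,Cx)=(Z^{-1}x,0)$, and so
$$\varepsilon^2Y\to Z\oplus0.$$
The assertion about $K$ now follows from (2.4).

Since $P_j\to0\oplus I$, we also have $E\to I\oplus(1-\omega)^JI$. Hence $n$ eigenvalues of $E$ stay away from the unit circle, and their contribution to (2.4) is bounded. The other $n$ eigenvalues of $Y$, multiplied by $\varepsilon^2$, converge to the eigenvalues of $Z$. This proves the assertion about $K_\infty$. ∎

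The next lemma gives a unipotent matrix that satisfies the sector condition with a large margin in one direction.

**Lemma 4.2.** *For every $m\ge1$ there are a real unit lower triangular matrix $Z_0$ of order $m$, with positive definite symmetric part, and $q\in\mathbb R^m$ such that $\|q\|^2\ge(2m-1)^\alpha/17$ and*
$$\operatorname{Re}(Z_0x,x)\pm t^{-1}\operatorname{Im}(Z_0x,x)\ge|q^Tx|^2,\qquad x\in\mathbb C^m.\tag{4.3}$$

*Proof.* Let $h(z)=\big(\frac{1+z}{1-z}\big)^\alpha$, $y=1-1/m$ and $Z_0=h(yS)$. The function $h$ maps the disc into the interior of $\mathcal S_\theta$. By (2.8), the symmetric part of $Z_0$ is positive definite.

The harmonic functions $h_\pm=\operatorname{Re}h\pm t^{-1}\operatorname{Im}h$ are positive, and $h_\pm(y)=h(y)=(2m-1)^\alpha$. Let $z=ye^{i\xi}$ and $\delta=|z-y|/|1-yz|$. Harnack's inequality gives
$$h_\pm(z)\ge h(y)\frac{1-\delta}{1+\delta}\ge\frac{h(y)}4(1-\delta^2)=b^2\,\frac{1-y^4}{|1-y^2e^{i\xi}|^2},\qquad b^2=\frac{h(y)(1-y^2)}{4(1+y^2)}.$$
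The factor multiplying $b^2$ is the Poisson kernel at $y^2$. By (2.8) and the subharmonicity of $|x(z)|^2$, the left side of (4.3) is at least $b^2|x(y^2)|^2$. So (4.3) holds with $q_l=by^{2l}$, and
$$\|q\|^2=\frac{h(y)(1-y^{4m})}{4(1+y^2)^2}\ge\frac{1-e^{-4}}{16}\,h(y)\ge\frac{h(y)}{17}.\qquad∎$$

We can now prove the first main result.

**Theorem 4.1.** *Let $0<\omega<2$, $J\ge3$ and $r\ge4$. Over all $\omega$-methods of rank $r$ with $J$ subspaces,*
$$\sup\frac K{K_\infty}\asymp J^2r^\alpha,\qquad\alpha=\frac2\pi\arctan\Big(\frac\omega{2-\omega}\cot\frac\pi J\Big),$$
*with constants depending only on $\omega$. The lower bound holds already for $T_j=\omega P_j$.*

*Proof.* The upper bound follows from Lemmas 3.1 and 3.3.

For the lower bound, let $m=\lfloor r/2\rfloor-1$ and take $Z_0$ and $q$ from Lemma 4.2. For $\eta>0$ put
$$Z=\begin{pmatrix}Z_0&\eta tq\\-\eta tq^T&\eta^2\end{pmatrix}.$$
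Its symmetric part is positive definite. For $w=(x,s)\in\mathbb C^m\times\mathbb C$, (4.3) gives
$$\operatorname{Re}(Zw,w)\pm t^{-1}\operatorname{Im}(Zw,w)\ge|q^Tx|^2+\eta^2|s|^2-2\eta|s||q^Tx|\ge0.$$
So Lemma 4.1 applies. For the last coordinate vector $e$,
$$\|Ze\|^2/(Ze,e)\ge t^2\|q\|^2.$$
As $\eta\to0$, exactly $m$ eigenvalues of $Z$ tend to $1$. The remaining one tends to $0$ within $\mathcal S_\theta$, where $|\mu|^2/\operatorname{Re}\mu\le|\mu|/\cos\theta$. Thus $\max_\mu|\mu|^2/\operatorname{Re}\mu\to1$. Letting first $\varepsilon\to0$ and then $\eta\to0$ gives
$$\sup\frac K{K_\infty}\ge t^2\|q\|^2\ge\frac{t^2r^\alpha}{85},$$
because $2m-1\ge r/5$.

These methods have rank $2m+2$. If $r$ is odd, adjoin an orthogonal line to $V_1$. This replaces $E$ by $E\oplus(1-\omega)$, which changes neither $K$ nor $K_\infty$ for small $\varepsilon$. ∎

Taking $\omega=1$ gives the most important special case.

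**Corollary 4.1.** *For exact methods with $J\ge3$ subspaces and rank $r\ge4$, we have $\sup K/K_\infty\asymp J^2r^{1-2/J}$, with absolute constants.*

## 5. The number of sweeps for exact solvers

In the examples of Section 4, $\rho$ tends to one. We now prescribe $\rho$ and study the number of sweeps
$$N(\ell)=\min\{k:\|E^k\|\le e^{-\ell}\}.$$
The identity of [10] gives $N(\ell)\le\lceil2K\ell\rceil$. In this section all methods are exact, so $\alpha=1-2/J$ and $\theta=\pi/2-\pi/J\ge\pi/6$. We write $\kappa=1-\rho$ and $p=1/\alpha\in(1,3]$.

### 5.1. Resolvent estimates

Let $F$ be the restriction of $E$ to $\mathcal R(I-P_J)$, so that $E^{k+1}=F^kE$. We may assume that this space is nonzero, since otherwise $E=0$.

**Lemma 5.1.** *If $\lambda\in W(F)$, then $1-\lambda\in\mathcal S_\theta$ and $|1-\lambda|\le J^2(1-|\lambda|)$.*

*Proof.* Let $\lambda=(Fu,u)$ with $\|u\|=1$, and take the sweep from $u$. Then $(u_j-u_{j-1},u_j)=0$ for $1\le j<J$, and $(u_{J-1},u)=\lambda$. With $u_{-1}:=u_{J-1}$ we get
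$$1-\lambda=\sum_{j=0}^{J-1}(u_j-u_{j-1},u_j).$$
Diagonalizing the cyclic shift shows that this is a nonnegative combination of the numbers $1-\zeta^k$, all of which lie in $\mathcal S_\theta$.

By (2.3), $|1-\lambda|^2\le\|u-Eu\|^2\le Jd(u)\le J(1-|\lambda|^2)$. Since $\cos\theta\ge2/J$,
$$\frac2J|1-\lambda|\le\operatorname{Re}(1-\lambda)=\frac{|1-\lambda|^2+1-|\lambda|^2}2\le(J+1)(1-|\lambda|).\qquad∎$$

**Lemma 5.2.** *There is an absolute constant $C$ such that, if $0<s\le1/2$, $\sigma=s\kappa$ and $|z|=1-\sigma$, then*
$$\|(z-F)^{-1}\|\le5\sigma^{-1}\exp(Crs^p).$$

*Proof.* We begin with a general bound. Suppose that an open set $\Omega$ contains $W(A)$ and the open disc of radius $\sigma$ about $w$. Let $\Theta$ be holomorphic in $\Omega$, with $|\Theta|\le1$, $\Theta(A)=0$ and $\Theta(w)\ne0$. By the maximum principle, $\Psi(\xi)=(\Theta(w)-\Theta(\xi))/(w-\xi)$ is bounded by $2/\sigma$ in $\Omega$. Since $(w-A)\Psi(A)=\Theta(w)I$, (2.7) gives
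$$\|(w-A)^{-1}\|\le\frac5{\sigma|\Theta(w)|}.\tag{5.1}$$

*Case 1: $s\ge(3J)^{-4}$.* Let $\Omega$ be the unit disc, and let $\Theta$ be the Blaschke product whose zeros are the eigenvalues $\lambda$ of $F$. As $|z-\lambda|\ge(1-|\lambda|)/2$,
$$\Big|\frac{1-\bar\lambda z}{z-\lambda}\Big|^2=1+\frac{(1-|z|^2)(1-|\lambda|^2)}{|z-\lambda|^2}\le1+16s.$$
So $|\Theta(z)|^{-1}\le e^{8rs}$. This suffices, because $s^{1-p}\le(3J)^{8/(J-2)}\le9^8$.

*Case 2: $s<(3J)^{-4}$.* If $\operatorname{dist}(z,W(F))\ge\sigma$, then $\|(z-F)^{-1}\|\le1/\sigma$. Otherwise $|z-\lambda|<\sigma$ for some $\lambda\in W(F)$, and Lemma 5.1 gives $|1-z|\le3J^2\sigma$. Since $\sigma\le s$, it follows that
$$\operatorname{Re}(1-z)=\tfrac12(|1-z|^2+1-|z|^2)\le2\sigma.$$
Put $w=1-z+4\sigma$ and $A=(1+4\sigma)I-F$. Then $A-w=z-F$, $|w|\le\kappa/2$ and $\operatorname{Re}w\le6\sigma$.

Let $\Omega$ be the interior of $\mathcal S_\theta$. The set $W(A)\subset4\sigma+\mathcal S_\theta$ is at distance at least $4\sigma\sin\theta\ge2\sigma$ from $\partial\Omega$, and $w$ is within $\sigma$ of $W(A)$. So (5.1) applies with
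$$\Theta(\xi)=\prod_{\mu}\frac{\xi^p-\mu^p}{\xi^p+\bar\mu^p},$$
where $\mu$ runs over the eigenvalues of $A$.

Each of these satisfies $|\mu|\ge\kappa\ge2|w|$. The concavity of $\log\cos$ gives $\operatorname{Re}(w^p)\le(\operatorname{Re}w)^p$. Therefore
$$\Big|\frac{w^p+\bar\mu^p}{w^p-\mu^p}\Big|^2=1+\frac{4\operatorname{Re}(w^p)\operatorname{Re}(\mu^p)}{|w^p-\mu^p|^2}\le1+16(6s)^p,$$
and $|\Theta(w)|^{-1}\le\exp(8\cdot6^3rs^p)$. ∎

The following lemma converts this into a bound on powers. It is proved in Appendix A.

**Lemma 5.3.** *Let $0<\sigma\le1/2$, and let $F$ be a contraction with spectral radius less than $1-\sigma$. If $\|(z-F)^{-1}\|\le R$ for $|z|=1-\sigma$, then $\|F^k\|\le16R\sigma e^{-k\sigma}$ for all $k\ge4/\sigma$.*

### 5.2. Methods built from the regular polygon

The Schwarz–Christoffel map
$$\Phi(w)=c_J\int_0^w(1-s^J)^{-2/J}\,ds,\qquad\Phi(1)=1,$$
sends the unit disc conformally onto the regular polygon with vertices $\zeta^k$. It extends to a homeomorphism of the closures. Its Taylor series has the form $\Phi(w)=wg(w^J)$, where $g$ has positive coefficients with sum one and $g(0)=c_J$. The polygon contains the disc of radius $\cos(\pi/J)$ about the origin. The Schwarz lemma therefore gives $c_J^J\ge\cos^J(\pi/J)\ge1/8$.

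Put $f(z)=zg(z)^J$. Differentiating $f(w^J)=\Phi(w)^J$ gives $f'(y)=c_Jg(y)^{J-1}(1-y)^{\alpha-1}$. Since $c_J\le g\le1$ on $[0,1]$ and $1/3\le\alpha<1$,
$$\tfrac18(1-y)^\alpha\le1-f(y)\le3(1-y)^\alpha,\qquad0\le y\le1.$$
Given $\rho\in[0,1)$, choose $y_0\in[0,1)$ with $f(y_0)=\rho$. Let $\chi(z)=(z+y_0)/(1+y_0z)$ and $f_\rho=f\circ\chi$. Then $f_\rho(0)=\rho$ and $|f_\rho|\le1$ on the disc. From $1-\chi(y)\le(1-y_0)(1-y)$ we obtain
$$1-f_\rho(y)\le24\kappa(1-y)^\alpha,\qquad0\le y\le1.\tag{5.2}$$

We next realize $f_\rho(S)$ by a method whose rank does not grow with $J$.

**Lemma 5.4.** *If $m\ge1$ and $r\ge48m$, there is an exact method of rank $r$, with $J$ subspaces and spectral radius $\rho$, such that*
$$\|E^k\|\ge f_\rho(y)^k-y^m\qquad(k\ge1,\ 0\le y<1).$$

*Proof.* For $|z|=1$ choose $w$ with $w^J=\chi(z)$. The point $\Phi(w)$ lies on an edge of the polygon, so $\Phi(w)=\tau\lambda_1+(1-\tau)\lambda_2$ with $0\le\tau\le1$ and $\lambda_1^J=\lambda_2^J=1$. Define unit vectors in $\mathbb C^2$ by
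$$e_j(z)=w^j\big(\sqrt\tau\,\lambda_1^{-j},\ \sqrt{1-\tau}\,\lambda_2^{-j}\big),\qquad0\le j<J,$$
and put $e_J=e_0$. With $g_1=g\circ\chi$ and $g_2=\chi g_1$, a direct computation gives
$$e_j^*e_{j-1}=g_1(z)\quad(1\le j<J),\qquad e_J^*e_{J-1}=g_2(z).\tag{5.3}$$

Consider the $3(2m-1)$ continuous functions $z^l$, $z^lg_1$ and $z^lg_2$, $|l|<m$, on the unit circle. The vector of their mean values lies in the convex hull of a compact curve in $\mathbb R^{12m-6}$. By Carathéodory's theorem, there are $12m$ points $z_n$ on the circle and weights $\pi_n\ge0$ whose quadrature rule reproduces all these means. Define
$$U_j:\mathbb C^m\to\mathbb C^{24m},\qquad U_jx=\big(\sqrt{\pi_n}\,x(z_n)\,e_j(z_n)\big)_n .$$
By (2.8) and (5.3), each $U_j$ is an isometry, $U_j^*U_{j-1}=g_1(S)$ for $1\le j<J$, and $U_J^*U_{J-1}=g_2(S)$.

Regard $\mathbb C^{24m}$ as a subspace of $\mathbb R^r$, and let $V_j$ be the orthogonal complement of $\mathcal R(U_j)$. Then $I-P_j=U_jU_j^*$. Since $U_J=U_0$ and $g_2g_1^{J-1}=f_\rho$,
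$$\mathcal R(E)\subset\mathcal R(U_0),\qquad EU_0=U_0f_\rho(S).$$
Hence $E$ has spectral radius $\rho$, and $\|E^k\|\ge\|f_\rho^k(S)\|$. A vector orthogonal to all the $V_j$ would be fixed by $E$, so (2.1) holds.

Finally, let $h=f_\rho^k$, and let $M_h$ be multiplication by $h$ on the Hardy space $H^2$. Its adjoint is a contraction, and it agrees with $h(S)^*$ on polynomials of degree less than $m$. The function $k_y(z)=(1-yz)^{-1}$ satisfies $M_h^*k_y=h(y)k_y$. Its truncation $x$ to degree less than $m$ satisfies $\|x\|\le\|k_y\|$ and $\|k_y-x\|=y^m\|k_y\|$. Thus $\|h(S)^*x\|\ge(h(y)-y^m)\|k_y\|$, which proves the estimate. ∎

### 5.3. The worst-case number of sweeps

**Theorem 5.1.** *Let $J\ge3$, $r\ge2$ and $0\le\rho<1$. Every exact method of rank $r$ with $J$ subspaces and spectral radius $\rho$ satisfies*
$$N(\ell)\lesssim\frac{r^{1-2/J}\,\ell^{2/J}}{1-\rho},\qquad1\le\ell\le r.$$
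*There is one such method for which the reverse inequality holds for all $1\le\ell\le r$. The constants are absolute.*

*Proof.* For the upper bound take $s=\frac12(\ell/r)^\alpha$ and $\sigma=s\kappa$, so that $rs^p\le\ell$. Lemmas 5.2 and 5.3 give
$$\|E^{k+1}\|\le80\,e^{C\ell-k\sigma}\le e^{-\ell}\qquad\text{for }k\ge(C+6)\ell/\sigma.$$
Since $\ell/\sigma=2r^\alpha\ell^{1-\alpha}/\kappa$, the upper bound follows.

For the lower bound put $m=\lfloor r/48\rfloor$ and $c_0=48^{-3}/3$. Suppose first that $c_0m\ge1$, and take the method of Lemma 5.4. For $1\le\ell\le c_0m$ let $y=1-3\ell/m$. The right side of (5.2) is then at most $1/2$, so
$$f_\rho(y)\ge\exp\big(-48\kappa(3\ell/m)^\alpha\big).$$
For all $k\le m^\alpha\ell^{1-\alpha}/(288\kappa)$ it follows that
$$\|E^k\|\ge e^{-\ell/2}-e^{-3\ell}>e^{-\ell}.$$
As $m\ge r/96$, this is the required bound. For $c_0m\le\ell\le r$ we use $N(\ell)\ge N(c_0m)\gtrsim r/\kappa$.

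If $c_0m<1$, then $r$ is bounded by an absolute constant. Take two lines in $\mathbb R^r$ whose angle has squared cosine $\rho$. Let $V_1$ be the orthogonal complement of the first, and $V_2=\dots=V_J$ that of the second. The spectral radius is $\rho$, so $\|E^k\|\ge\rho^k$. Together with $N(\ell)\ge1$, this gives $N(\ell)\gtrsim1/\kappa$. ∎

Since $N(1)\le\lceil2K\rceil\le3K$, the exponent of Corollary 4.1 is attained at every prescribed $\rho$.

**Corollary 5.1.** *The extremal methods of Theorem 5.1 satisfy*
$$K\gtrsim\frac{r^{1-2/J}}{1-\rho},\qquad\frac{K\ell}{N(\ell)}\gtrsim\ell^{1-2/J}\quad(1\le\ell\le r).$$
*For $\rho=0$ they terminate after at most $r$ sweeps, although $K\gtrsim r^{1-2/J}$.*

The last phenomenon is specific to singular systems. Let the columns of $B_j$ be an orthonormal basis of $V_j$. An exact method is the block Gauss–Seidel method for the Gram matrix $A=(B_j^TB_l)$, which has rank $r$ and identity diagonal blocks. If $A$ is nonsingular, then $\det(I-E)=\det A$. In that case $\rho=0$ forces $\det A=1$, and equality in Hadamard's inequality gives $A=I$ and $K=1$.

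## 6. Concluding remarks

For symmetric solvers and problems of finite rank $r$, the constant $K$ of [10] determines the asymptotic rate up to a factor of order $J^2r^\alpha$, and no smaller factor is valid in general. For exact solvers, $\alpha\pi$ is the interior angle of the regular $J$-gon, and the same exponent governs the worst-case number of sweeps.

The factor $J^2$ is shown to be necessary only when $\rho$ may approach one. For exact solvers and prescribed $\rho$, our bounds on the largest $K$ agree in their dependence on $r$ and $\rho$ but differ by $J^2$. The extremal examples are abstract, and we do not claim that they arise from discretizations of boundary value problems.

## Appendix A. Proof of Lemma 5.3

Let $A=F/(1-\sigma)$ and $n=\lceil1/\sigma\rceil$. The spectral radius of $A$ is less than one, and $\|(I-zA)^{-1}\|\le R$ for $|z|=1$. For $j<n$ we have $\|A^j\|\le(1-\sigma)^{-1/\sigma}\le4$.

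Put $Q(z)=\sum_{j<n}z^jA^j$. If $k\ge4/\sigma$, then $k\ge2n$, and the $k$th Taylor coefficient of $Q(z)(I-zA)^{-1}Q(z)$ is $n^2A^k$. For unit vectors $x$ and $y$, the Cauchy–Schwarz inequality and Parseval's identity on the unit circle give
$$n^2|(A^kx,y)|\le R\,\|Qx\|_{L^2}\|Q^*y\|_{L^2}\le16Rn.$$
Hence $\|A^k\|\le16R\sigma$, and so $\|F^k\|\le16R\sigma e^{-k\sigma}$. ∎

## Appendix B. An example

**Example B.1** (Assumption (S) is needed in Theorem 4.1). Let $V_1=\mathbb R^r$, let the other subspaces be zero, and let $T_1=(I-S)/2$, where $S$ is the shift of order $r$. Then $T_1$ is invertible and $\|T_1v\|^2\le(T_1v,v)$. So (A0), (A2a) and (A2b) hold with $\omega=1$. The bidiagonal matrix $E=(I+S)/2$ has $\rho=1/2$ and $\|E\|=\cos\frac\pi{2r+1}$. Thus $K/K_\infty\asymp r^2$.
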